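# Integer Power Laws for Safe Exploration with Lipschitz Policies under Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How safe can training be when the policy is a neural network with no shield? We answer this asymptotically for discounted MDPs with compact state and action boxes, continuous dynamics, and bounded, full-dimensional noise. Consider the continuous paths of deterministic $L$-Lipschitz policies that lead from a given safe network to cost at most $b$. For all but countably many noise levels, and all but countably many attainable $b$ at each, the least peak violation probability along such a path is either zero for large $L$ or $\Theta(L^{-k})$ for an *integer* $k$. No convexity or topological hypothesis is needed. The exponent is a step function of $b$. It becomes positive at the optimal worst-case safe cost, which a path of verified piecewise linear shields can approach with no violations. The same law holds for a single deployed policy, with possibly different steps. Finally, in a family of nine-dimensional linear systems with small initial and optimal networks, safe training requires networks whose size has no computable bound.

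## 1 Introduction

Safe exploration asks that an agent avoid unsafe states throughout training. Some methods train a neural network under a probabilistic constraint [2]. Others place it behind a verified shield [3]. REVEL, due to Anderson, Verma, Dillig and Chaudhuri [1], improves a piecewise linear shield together with the network, so that every intermediate policy is safe in the worst case.

Those authors ask how much safety their approach gains over unshielded learning, and how much performance it gives up. Their answer is experimental. Their analysis assumes that networks can represent all shields, and it treats the probability of invoking the shield as a given constant.

Shields can jump, however, and networks cannot. A continuous policy that passes an obstacle on the left from some states and on the right from others may hit it from states in between. Zou et al. [4] give topological conditions under which such failures are unavoidable. Those conditions do not say how rare failures can be made, how this depends on the required performance, or what happens during training.

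We show that these questions have an answer of the same form in every MDP with regular, bounded noise. At a generic noise level, the cost axis splits into intervals. On each, the best violation probability achievable with Lipschitz constant $L$ has the exact order $1$, $L^{-1}$, $L^{-2},\dots$, or is eventually zero. Fractional powers, logarithmic corrections and positive but exponentially small probabilities do not occur.

The reason is that safety can be amplified. The failure region of a Lipschitz policy cannot be arbitrarily thin, so a very unlikely one misses the low-dimensional faces of a random grid. A steep input layer then pushes almost all states onto those faces. This turns a sufficiently small multiple of $L^{-k}$, achieved at *one* value of $L$, into order $L^{-k-1}$ at *all* large values, for slightly less noise and slightly more cost. For a whole training path, the grid must also be changed safely along the way.

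We prove three things, under the assumptions of Section 3.2.

1. The integer law holds along the whole trade-off between cost and safety, for deployment and for exploration (Theorems 1 and 2).
2. At generic noise levels, shields can explore with no violations up to any cost above the safe optimum. Below that optimum, the violation probability of networks is bounded away from zero.
3. Even when violation-free neural training is possible, the size it requires has no computable bound (Theorem 3). A free verifier for networks would therefore not make shields redundant.

Our lower bounds apply to every algorithm that makes small updates to a deterministic Lipschitz policy. Our upper bounds show that good training paths exist, and do not give an efficient learner.

## 2 Preliminaries

Vector norms are maximum norms, and $B$ is the closed unit ball.

**Safe Exploration.** As in [1], an MDP has both probabilistic and worst-case dynamics. We consider a family indexed by a noise level $\rho\in(0,\bar\rho)$. The state space $\mathcal S\subset\mathbb R^d$ and the action space $\mathcal A$ are compact boxes. The worst-case successors and the initial states are

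$$P^\#_\rho(s,a)=G(s,a)+\rho B,\qquad \mathcal S_{0,\rho}=G_0+\rho B .$$

Here $G(s,a)$ and $G_0$ are nonempty compact sets whose $\bar\rho$-neighborhoods lie in $\mathcal S$, and $G$ is continuous in the Hausdorff metric. The transition law is $P_\rho(\cdot\mid s,a)$, the cost is $c$, the discount is $\gamma\in(0,1)$, and the unsafe set is $\mathcal S_U$.

A *policy* is a Borel map $\pi:\mathcal S\to\mathcal A$, extended to $\mathbb R^d$ by clamping its input when necessary. Define

$$J_\rho(\pi)=\mathbb E\sum_{t\ge0}\gamma^tc(s_t,a_t),\qquad V_\rho(\pi)=\mathbb E\,\gamma^{T},\qquad Z_\rho(\pi)=\mathbb E\,\gamma^{T'} .$$

The time $T$ is the first $t$ with $s_t\in\mathcal S_U$. Thus $V_\rho$ is the *violation probability* in an episode of geometric length. The time $T'$ is the first $t$ at which either $s_t\in\mathcal S_U$, or $t\ge1$ and $P^\#_\rho(s_{t-1},a_{t-1})$ meets $\mathcal S_U$. Thus $Z_\rho\ge V_\rho$ also counts actions that a worst-case monitor would reject.

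A *learning process* is a path $(\pi_\tau)_{0\le\tau\le1}$, continuous in $L^1(\mathcal S)$, that starts at a given policy $f_0$. For policies with a common Lipschitz bound, this is equivalent to continuity in the uniform norm, by the Arzelà–Ascoli theorem. We study

$$V^{\rm dep}_\rho(L,b)=\inf\{V_\rho(\pi):\ \mathrm{Lip}(\pi)\le L,\ J_\rho(\pi)\le b\},$$

$$V^{\rm exp}_\rho(L,b)=\inf\Big\{\sup_\tau V_\rho(\pi_\tau):\ \mathrm{Lip}(\pi_\tau)\le L\text{ for all }\tau,\ J_\rho(\pi_1)\le b\Big\},$$

where the second infimum is over learning processes.

**Formal Verification.** A policy is *safe at level $\rho$* if no trajectory allowed by $P^\#_\rho$ from $\mathcal S_{0,\rho}$ meets $\mathcal S_U$. Let $J^*(\rho)$ be the infimal cost of safe policies, with $\inf\emptyset=\infty$. An *inductive invariant* is a set that contains $\mathcal S_{0,\rho}$, misses $\mathcal S_U$, and is closed under the policy's worst-case transitions.

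A *shield* is a piecewise linear policy, possibly discontinuous, with an inductive invariant that is a finite union of boxes. A *network* is a continuous piecewise linear map into $\mathcal A$. Both have finitely many pieces. Every continuous piecewise linear map is computed by a ReLU network [5].

## 3 Amplification Algorithm

Fix levels $\rho'<\rho$ and put $\kappa=(\rho-\rho')/4$. Choose $\delta>0$ so that $G$ moves by at most $\kappa$ when its arguments move by at most $5\delta$. Choose a mesh $h\le\min(\delta,\kappa/2)$ with $h<\bar\rho-\rho$.

The *grid intervals* are $[jh,(j+1)h)$ for $j\in\mathbb Z$, and *cells* are their products. A cell whose closure lies in $\mathcal S$ is a *vertex*. Let $N$ be the number of vertices. Every cell that a trajectory can visit at level $\rho$ or $\rho'$ is a vertex.

A *marking* $\Theta$ selects one interior point, its *mark*, from each grid interval on each coordinate axis. In a *random* marking the marks are independent and uniform. We also use unions of two markings. The *defect* of a point is the number of its coordinates that are not marks.

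Given a policy $f$, draw an edge of weight $j$ from vertex $Q$ to vertex $Q'$ whenever there are

$$s\in Q,\qquad y\in\overline Q\text{ of defect }j,\qquad a\in\mathcal A\text{ with }\|a-f(y)\|\le2\delta$$

such that $P^\#_{\rho'}(s,a)$ meets $Q'$. A vertex is *initial* if it meets $\mathcal S_{0,\rho'}$ and *bad* if it meets $\mathcal S_U$. The *index* $\mathrm{ind}(f,\Theta)$ is the least weight of a walk from an initial vertex to a bad one, or $\infty$ if there is no such walk.

Three properties are immediate. A finite index is at most $dN$. Whether the index is infinite does not depend on the marking. Finally, $\mathrm{ind}(f,\Theta)\ge\mathrm{ind}(f,\Theta\cup\Theta')$.

For a given integer $k$, call $\Theta$ and $\Theta'$ *compatible for $f$* if $\mathrm{ind}(f,\Theta\cup\Theta')>k$. Call $\Theta$ *typical for $f$* if a random marking is compatible with it with probability at least $2/3$.

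Algorithm 1 turns a sequence of policies into a safer learning process. Its input layers $q_\Theta$ and $\sigma_\Theta$, and the sweep operation, are defined in Section 3.1.

> **Algorithm 1: Amplifying a learning process**
>
> **Input:** Lipschitz policies $f_0,\dots,f_n$ with $n\ge1$ and $\|f_i-f_{i-1}\|_\infty\le\delta$; an integer $k$; a tolerance $\epsilon$; a ramp width $\eta$.
>
> 1. For $i<n$, choose $\Theta_i$ typical for both $f_i$ and $f_{i+1}$.
> 2. Choose $\Theta_n$ typical for $f_n$, with $J_\rho(f_n\circ q_{\Theta_n})\le J_\rho(f_n)+\epsilon$.
> 3. Choose networks $\psi_i$ within $\delta$ of $f_i$, with $\psi_0=f_0$ and $\psi_n\circ q_{\Theta_n}=f_n\circ q_{\Theta_n}$.
> 4. **Snap.** Move from $f_0$ to $f_0\circ\sigma_{\Theta_0}$, interpolating the inner map linearly from the identity.
> 5. For $i=1,\dots,n$:
>    - **Update.** Interpolate the outer map linearly from $\psi_{i-1}$ to $\psi_i$.
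>    - **Regrid.** Choose $\Theta'$ compatible for $f_i$ with both $\Theta_{i-1}$ and $\Theta_i$. Sweep the inner map from $\sigma_{\Theta_{i-1}}$ to $\sigma_{\Theta'}$, and then to $\sigma_{\Theta_i}$.

### 3.1 Instantiation with Piecewise Linear Maps

The *hard snap* $q_\Theta$ replaces each coordinate by the mark of its interval. For $\eta<h/2$, the *soft snap* $\sigma_\Theta$ also acts coordinatewise. It fixes the points $jh$, equals the mark on $[jh+\eta,(j+1)h-\eta]$, and is linear on the remaining ramps. It is $O(1/\eta)$-Lipschitz and maps each closed grid interval into itself.

Let $u,u'$ be maps with $\|u-u'\|_\infty\le D$, and let $x$ be one coordinate of their argument. The *sweep* from $u$ to $u'$ is the path

$$u_\tau=u+\mathrm{clip}\big(u'-u,\ D(\tau-x)_+/\eta\big),$$

where $\mathrm{clip}(\cdot,r)$ truncates each coordinate to $[-r,r]$, and $\tau$ runs across the range of $x$ and slightly beyond. The map $u_\tau$ equals $u$ where $x\ge\tau$ and equals $u'$ where $x\le\tau-\eta$. Its coordinates always lie between those of $u$ and $u'$. If $u$ and $u'$ are piecewise linear and $O(1/\eta)$-Lipschitz, so is $u_\tau$. In Regrid, each coordinate map is swept in its own variable.

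### 3.2 Theoretical Analysis

We make the following assumptions.

1. The set $\mathcal S_U$ is open, and $c$ is continuous and nonnegative.
2. The law $P_\rho(\cdot\mid s,a)$ has a bounded density that vanishes outside $P^\#_\rho(s,a)$. For each $r<\rho$, this density has a positive lower bound on $P^\#_r(s,a)$. The bounds are uniform in $(s,a)$. The initial law satisfies the same conditions with $G_0$ in place of $G(s,a)$.
3. These densities depend continuously in $L^1$ on $(\rho,s,a)$.
4. The initial policy $f_0$ is a network that is safe at every level. This is needed only for statements about learning processes.

For example, Assumptions 2 and 3 hold for $s'=F(s,a)+\rho w$, with $F$ continuous and $w$ uniform or truncated Gaussian on $B$, and a similar initial law.

The first two lemmas relate the index to probabilities, in opposite directions.

**Lemma 1.** *Let $\mathrm{ind}(f,\Theta)\ge k$, where $\Theta$ is a marking or a union of two. Let $\sigma$ be a coordinatewise Borel map that sends each grid interval into its closure. Let $\pi$ be a policy with $\|\pi-f\circ\sigma\|_\infty\le2\delta$.*

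*(a) Suppose that $k<\infty$ and that, along each side of $\mathcal S$, the corresponding coordinate of $\sigma$ is a mark except on a set of length $O(\eta)$. Then $Z_{\rho'}(\pi)=O(\eta^k)$, uniformly in $f,\Theta,\sigma,\pi$.*

*(b) If $k=\infty$, or if $k\ge1$ and $\sigma=q_\Theta$, then a union of cells is an inductive invariant for $\pi$ at level $\rho'$.*

**Lemma 2.** *For every $\beta\in(0,1)$ there is $\mu>0$ with the following property. If $L\ge1$, $k\ge0$ is an integer, and $f$ is $L$-Lipschitz with $V_\rho(f)<\mu L^{-k}$, then two independent random markings are compatible for $f$ with probability at least $1-\beta$. For $k=0$, $f$ need only be Borel.*

Snapping also preserves cost, on a mesh that does not depend on the policy.

**Lemma 3.** *For every $\epsilon>0$ there is $p>0$ such that, for all small $h$ and every policy $f$, a random marking satisfies $J_\rho(f\circ q_\Theta)\le J_\rho(f)+\epsilon$ with probability at least $p$.*

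**Lemma 4 (amplification).** *For $\rho'<\rho$ and $\epsilon>0$ there are $\mu,\delta>0$ and $k_0$ such that the following holds for all $L\ge1$ and integers $k\ge0$. Let $f$ be $L$-Lipschitz with $V_\rho(f)<\mu L^{-k}$.*

*(a) Some policy that is safe at level $\rho'$ has $J_\rho\le J_\rho(f)+\epsilon$.*

*(b) For all large $L'$, some $L'$-Lipschitz network has $Z_{\rho'}=O(L'^{-k-1})$ and $J_\rho\le J_\rho(f)+2\epsilon$.*

*(c) Suppose that $f_0,\dots,f_n=f$ all satisfy the hypothesis on $f$, with $\|f_i-f_{i-1}\|_\infty\le\delta$. Then for all large $L'$, some learning process of $L'$-Lipschitz networks has $Z_{\rho'}=O(L'^{-k-1})$ throughout and ends with $J_\rho\le J_\rho(f)+2\epsilon$.*

*If $k\ge k_0$, all networks in (b) and (c) are safe at level $\rho'$. The implied constants may depend on the given policies.*

Our main results follow. Asymptotics are as $L\to\infty$, with constants depending on the MDP family, $f_0$, $\rho$ and $b$.

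**Theorem 1 (deployment).** *Under Assumptions 1–3, for all but countably many $\rho$ there are thresholds $b_0\le b_1\le\cdots$ in $[0,\infty]$, with limit $b_\infty$, such that:*

*(a) If $b_k<b<b_{k+1}$, then $V^{\rm dep}_\rho(L,b)=\Theta(L^{-k})$.*

*(b) If $b>b_\infty$, some safe network has cost at most $b$.*

*(c) $b_0$ is the infimal cost of all policies, and $b_1=J^*(\rho)$.*

**Theorem 2 (exploration).** *Under Assumptions 1–4, for all but countably many $\rho$ there are thresholds $\hat b_0\le\hat b_1\le\cdots$, with $\hat b_k\ge b_k$ and limit $\hat b_\infty$, such that:*

*(a) If $\hat b_k<b<\hat b_{k+1}$, then $V^{\rm exp}_\rho(L,b)=\Theta(L^{-k})$. The lower bound also holds for finite sequences of policies whose steps have uniform norm at most some $\delta>0$ independent of $L$.*

*(b) If $b>\hat b_\infty$, some learning process of safe networks with a common Lipschitz bound reaches cost at most $b$.*

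*(c) $\hat b_0=b_0$ and $\hat b_1=J^*(\rho)$. For every $b>J^*(\rho)$, some learning process consisting of shields reaches cost at most $b$.*

*In both theorems, networks attain the upper bound in (a), and (a) also holds with $Z_\rho$ in place of $V_\rho$.*

Proofs are in Appendices A and B. For targets strictly between $J^*$ and $\hat b_\infty$, shields can train with no violations, while Lipschitz policies must incur a risk of exactly polynomial order. Above $\hat b_\infty$ the shield can in principle be dropped.

The statement about $Z_\rho$ concerns the monitor of [1]. If $\mathcal S_U$ is the complement of a fixed closed set $\phi$ containing the initial states, then $Z_\rho$ is the discounted probability that the test $P^\#_\rho(s,f(s))\subseteq\phi$ ever fails. The least probability of an intervention therefore obeys the same law.

## 4 Examples

We show that the thresholds can be distinct, that training can be harder than deployment, and that safe training can need very large networks. In each example the transition and initial laws are uniform on the worst-case sets.

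**Many Thresholds.** An agent pays for advance warning of an obstacle. Fix an integer $K\ge2$ and let $\bar\rho=1/(10K)$. The state $(z,y)\in[-1,K+5]\times[-4,4]$ consists of a distance and a lateral position. The action is $(a,u)\in[1,K+1]\times[-1,1]$, and $G_0=\{(K+4,0)\}$.

- For $z\ge K+3$, the cost is $a$ and $G=\{a\}\times[-3+6(a-K)_+,\,3]$.
- For $z\le K+2$, the cost is $0$ and $G=\{((z-1)_+,\ \mathrm{clip}(2y+u,3))\}$.

Interpolate linearly in the unvisited strip between these regions. The unsafe set is $\{z<\frac12,\ |y|<\frac12\}$. Every policy with $a\equiv K+1$ is safe, and we take $f_0\equiv(K+1,0)$. At the levels covered by the theorems,

$$k-\tfrac34\le b_k\le\hat b_k\le k\qquad(2\le k\le K).$$

For the upper bound, first move $u$ to $\mathrm{clip}(Ly,1)$, with $L\ge2$, and then lower $a$ to $k$. The obstacle cannot be reached before time $k+1$. Once $|y_t|\ge1/L$ at some $t\ge1$, all later states have $|y|>\frac12$. A violation thus needs $|y_t|<1/L$ for $t=1,\dots,k$, which has probability $O(L^{-k})$.

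For the lower bound, suppose the cost is at most $b<k-\frac34$. By Markov's inequality, $a<k-\frac34$ with probability bounded below, and then $z_k<\frac12$. Condition on the first action and all the distances. The noiseless lateral update at each time is $(L+2)$-Lipschitz and fixes $\pm3$, so it maps $[-3,3]$ onto itself.

Start from $I_k=[-\rho/2,\rho/2]$. For $t=k-1,\dots,1$, choose an interval $I_t\subset[-3,3]$ of length $\rho/(2L+4)$ that contains a preimage of the midpoint of $I_{t+1}$. From anywhere in $I_t$, the noise covers $I_{t+1}$. Hence $y_t\in I_t$ for all $1\le t\le k$ with probability $\Omega(L^{-(k-1)})$, and this causes a violation.

**Training versus Deployment.** Let $\mathcal S=[-3,3]$, $\mathcal A=[-1,1]$, $G(s,a)=\{a\}$, $G_0=\{2\}$ and $\bar\rho=\frac14$. Take $\mathcal S_U=(-\frac12,\frac12)$, cost $1-a$, and $f_0\equiv-1$. The constant $1$ is safe and has zero cost, so $b_\infty=0$.

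A Lipschitz learning process that ends below cost $1$ must change the sign of the action at some initial state. When that action is zero, an interval of initial states of length $\Omega(1/L)$ leads to a violation. Thus $\hat b_2\ge1$.

**The Size of Safe Training Paths.** Call a path *improving* if it starts at $f_0$, is continuous in the uniform norm, consists of safe networks, and ends below cost $0.9J_\rho(f_0)$.

**Theorem 3.** *There is a computable family of MDPs satisfying Assumptions 1–4, indexed by nonempty words $v$, with $d=9$, linear dynamics, box disturbances, and a safe set made of $O(|v|)$ boxes, such that for every $\rho\in(0,\frac14)$:*

*(a) The policy $f_0$ and a zero-cost policy are safe ReLU networks with $O(|v|)$ neurons that differ in one bias.*

*(b) A shield with $O(|v|)$ pieces, equal to $f_0$ on all states that $f_0$ reaches, moves safely to zero cost as one parameter is increased.*

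*(c) It is undecidable whether an improving path exists. When one exists, no computable function of $|v|$ bounds the number of neurons that it needs. The same holds for the Lipschitz constant.*

The proof is in Appendix C.

## 5 Related Work

**Safety via Shielding.** The model with two kinds of dynamics, and the comparison studied here, come from [1]. Anisimov et al. [6] train along certified segments in parameter space so that the shield can be removed, with guarantees for greedy policies on finite spaces. ShardNet [7] uses a classifier to enforce nonconvex constraints throughout training. Our results describe what is lost without a discrete choice of this kind. That grid abstractions are complete under a margin is known [8], and Lemma 3 is in the spirit of finite approximation results for MDPs [9].

**Limits of Continuous Policies.** The closest work is that of Zou et al. [4]. For deterministic continuous-time systems, they give sufficient conditions for continuous policies to be infeasible or suboptimal. They observe experimentally that the failing states are rare. The basic obstruction is Lamport's Buridan principle [10]. Bounds on the mass that Lipschitz generative models place between modes [11] are a one-step relative of our lower bounds. We know of no earlier published result that gives matching rates for general MDPs, under a cost constraint, or along training paths.

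**Tools from Geometry and Logic.** Choosing a grid by averaging and pushing onto its skeleton goes back to Federer and Fleming [12]. White [13] and Hang and Lin [14] use generic skeleta to study Sobolev maps, where integer thresholds also appear. We adapt that idea to feedback, where dimensions add along a trajectory and cost must be preserved.

Theorem 3 uses the undecidability of loop contraction, as Gafni and Koutsoupias [15] do for distributed tasks. It also uses the principle that contractions can require uncomputably long loops, as in Nabutovsky [16], following Gromov. Undecidability results for verifying a given neural controller [17] address a different problem.

## 6 Conclusion

Under regular bounded noise, and away from countably many noise levels and targets, the risk of training or deploying a Lipschitz policy is either eliminable or of the order of an integer power of its Lipschitz constant. Shields eliminate it at every target above the safe optimum.

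The results concern deterministic, memoryless policies in exact real arithmetic. The constants come from a grid on the state space and can be enormous. We leave open the corresponding laws for stochastic and recurrent policies, for degenerate noise, and at the thresholds themselves.

## Broader Impact

A continuous policy can fail too rarely for testing to notice, even when no amount of training could remove the failure. Our results help identify this situation. Like all guarantees based on a model, they apply to a physical system only if the model is sound.

## A Amplifying a Lipschitz Policy

Densities are bounded, so a trajectory visits a set of volume $\nu$ by time $t$ with probability $O((t+1)\nu)$. Coupling two trajectories until such a visit gives the following fact at each fixed level.

**(F)** If two policies differ only on a set of volume $\nu$, their values of $J$ and of $Z$ differ by $O(\nu)$.

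**Proof of Lemma 1.** A trajectory of $\pi$ at level $\rho'$ traces a walk from an initial vertex. The edge at time $t$ is witnessed by $s=s_t$, $y=\sigma(s_t)$ and $a=\pi(s_t)$.

For (a), assume $k\ge1$. Call $(t,i)$ *exceptional* if coordinate $i$ of $\sigma(s_t)$ is not a mark. If $T'=n$, the witnesses at times $0,\dots,n-1$ give a walk to a bad vertex. At least $k$ of the $dn$ pairs at these times are therefore exceptional.

Given the past, any $j\ge1$ prescribed coordinates are all exceptional with probability at most $(C\eta)^j$, because the density and $\mathcal S$ are bounded. So any $k$ prescribed pairs are all exceptional with probability at most $(C\eta)^k$. Hence

$$Z_{\rho'}(\pi)\le\sum_{n\ge1}\gamma^n(dn)^k(C\eta)^k=O(\eta^k).$$

For (b), take the union of the vertices reachable from initial vertices. When $\sigma=q_\Theta$, use only edges of weight zero. This union contains no bad vertex and is closed under the transitions of $\pi$. ∎

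**Proof of Lemma 2.** Assume that some vertex is bad, since otherwise every index is infinite. Fix a finite $\delta$-net of $\mathcal A$. For a vertex $Q$ and a net point $\alpha$, put

$$Q^+=\overline Q+hB,\qquad H=\{y\in\overline Q:\|f(y)-\alpha\|\le\delta\},\qquad E=H+(h/L)B .$$

Then $E\subset Q^+$, and $\|f-\alpha\|\le2\delta$ on $E$.

*Step 1: random faces miss small sets.* A *test* consists of $Q$, $\alpha$, a set $I$ of $j$ coordinates, and a choice of $\Theta$ or $\Theta'$ for each coordinate outside $I$. The chosen marks in the intervals of $Q$ form a uniform point of a $(d-j)$-cube of side $h$. The test is *hit* if some point of $H$ has these coordinates outside $I$.

Project $H$ by forgetting the coordinates in $I$. Above each point of the projection, $E$ contains a $j$-cube of side $h/L$. By Fubini's theorem,

$$\Pr[\text{hit}]\le L^jh^{-d}\,\mathrm{vol}(E).$$

The number $\Lambda$ of tests does not depend on $f$ or $L$. Put $\nu=\beta h^d/\Lambda$. By a union bound, with probability at least $1-\beta$,

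$$\text{every hit test has }\ \mathrm{vol}(E)\ge\nu L^{-j}.\tag{1}$$

*Step 2: a light walk forces violations.* Suppose that (1) holds and the index is at most $k$. Take a lightest walk $Q_0,\dots,Q_n$ from an initial vertex to a bad one, with no repeated vertex. Let its edges have weights $j_t$ and witnesses $(x_t,y_t,a_t)$.

Choose a net point $\alpha_t$ within $\delta$ of $f(y_t)$. The unmarked coordinates of $y_t$ determine a hit test for $(Q_t,\alpha_t)$. Its set $E_t$ has volume at least $\nu L^{-j_t}$. For every $s\in E_t$,

$$\|s-x_t\|\le2h\le2\delta,\qquad\|f(s)-a_t\|\le2\delta+\delta+2\delta=5\delta .$$

Put $r=\rho'+2\kappa<\rho$. Every point of $Q^+$ is within $2h\le\kappa$ of every point of $Q$. Therefore $Q_0^+\subset\mathcal S_{0,r}\subset\mathcal S$. By the choice of $\delta$ and induction on $t$,

$$Q_{t+1}^+\subset P^\#_r(s,f(s))\subset\mathcal S\qquad\text{for all }s\in E_t .$$

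Let $E_n=Q_n^+\cap\mathcal S_U$. Since $\mathcal S_U$ is open and there are finitely many bad vertices, $\mathrm{vol}(E_n)\ge\omega$ for a constant $\omega>0$.

Let $m$ be the lower density bound from Assumption 2 for $r$. At level $\rho$, the trajectory of $f$ visits $E_0,\dots,E_n$ at times $0,\dots,n$ with probability at least $\prod_{t\le n}m\,\mathrm{vol}(E_t)$. As $n<N$,

$$V_\rho(f)\ge m\omega(\gamma m\nu)^nL^{-\sum_tj_t}\ge\mu L^{-k},\qquad\mu:=m\omega\min(1,\gamma m\nu)^N .$$

This contradicts the hypothesis. So (1) implies that the index exceeds $k$.

For $k=0$ and Borel $f$, use only tests with $I=\emptyset$ and take $E=H$. The argument is otherwise unchanged. ∎

**Proof of Lemma 3.** Fix a horizon $n$. Below, $o(1)$ refers to $h\to0$ and is uniform in $f$.

Run $f\circ q_\Theta$, revealing each mark when it is first used. Compare it with an auxiliary process that, at each time, draws a fresh uniform point $y_t$ from the cell of $s_t$ and plays $f(y_t)$. The two can be coupled until some coordinate enters a grid interval that it has visited before. By the density bound, this happens by time $n$ with probability $O(n^2h)$.

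In the auxiliary process, the conditional density of $y_{t+1}$ is the cellwise average of $P_\rho(\cdot\mid s_t,f(y_t))$. By Assumption 3, the transition densities form a compact subset of $L^1$, so cellwise averaging changes them by $o(1)$ uniformly. Also $\|s_t-y_t\|\le h$. The conditional law of $y_{t+1}$ is therefore within $o(1)$ of $P_\rho(\cdot\mid y_t,f(y_t))$ in total variation. The initial law is handled in the same way.

Thus $(y_0,\dots,y_n)$ is within $o(1)$ in total variation of a trajectory of $f$. Replacing $s_t$ by $y_t$ changes each cost by $o(1)$. Taking $n$ large and then $h$ small gives

$$\mathbb E_\Theta J_\rho(f\circ q_\Theta)\le J_\rho(f)+\epsilon/2 .$$

Markov's inequality gives the claim with $p=\epsilon/(2J_{\max}+2\epsilon)$, where $J_{\max}=\max c/(1-\gamma)$. ∎

**Proof of Lemma 4.** Take $\delta$ and $h$ as in Section 3, with $h$ small enough for Lemma 3. Take $\mu$ from Lemma 2 with $\beta=p/7$, and put $k_0=dN$.

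By Lemma 2 and Markov's inequality, a random marking fails to be typical for $f$ with probability at most $3\beta<p$. Some typical $\Theta$ therefore has $J_\rho(f\circ q_\Theta)\le J_\rho(f)+\epsilon$. A typical marking has $\mathrm{ind}(f,\Theta)\ge k+1$. Lemma 1(b), applied to $f\circ q_\Theta$, proves (a).

For (b), interpolate $f$ on a fine triangulation to get a network $\psi$ within $\delta$ of $f$, with $\psi\circ q_\Theta=f\circ q_\Theta$. The network $\psi\circ\sigma_\Theta$ is $O(1/\eta)$-Lipschitz and has $Z_{\rho'}=O(\eta^{k+1})$ by Lemma 1(a). It differs from $f\circ q_\Theta$ on volume $O(\eta)$, so (F) bounds its cost. Take $\eta$ to be a suitable constant divided by $L'$.

For (c), run Algorithm 1, repeating $f_0$ if $n=0$. Its choices are all possible. Line 1 uses $6\beta<1$, and lines 2 and 3 were just justified. In Regrid, two events of probability at least $2/3$ must intersect. We check the three operations.

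- *Snap.* Since $V_\rho(f_0)=0$, Lemma 2 applied with $dN$ in place of $k$ shows that $f_0$ has infinite index. The interpolated inner maps preserve closed grid intervals, so Lemma 1(b) shows that these policies are safe.
- *Update.* The outer map stays within $2\delta$ of $f_i$, and $\mathrm{ind}(f_i,\Theta_{i-1})\ge k+1$. Lemma 1(a) applies.
- *Regrid.* During a sweep, each coordinate map preserves closed grid intervals. Outside a set of length $O(\eta)$, its value is a mark of one of two compatible markings. Lemma 1(a) applies to their union.

All policies on the path are $O(1/\eta)$-Lipschitz networks, and the final cost is bounded as in (b).

If $k\ge k_0$, every index used above is infinite, and Lemma 1(b) gives safety. ∎

## B Theoretical Analysis

We prove Theorems 1 and 2 together. For Theorem 1 alone, omit everything that involves $f_0$.

**The thresholds.** Let $b_k(\rho)$ be the infimum of those $b$ for which there is $C$ such that, for all large $L$, some $L$-Lipschitz network has $J_\rho\le b$ and $Z_\rho\le CL^{-k}$. Let $b_\infty(\rho)$ be the infimal cost of safe networks.

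Define $\hat b_k(\rho)$ in the same way using learning processes of networks, with the Lipschitz and $Z_\rho$ bounds imposed throughout and the cost bound at the end. Define $\hat b_\infty(\rho)$ using processes of safe networks with a common Lipschitz bound. Let $J^{\rm sh}(\rho)$ be the infimal final cost of learning processes consisting of shields.

Both sequences are nondecreasing in $k\le\infty$, and $b_k\le\hat b_k$. The upper bounds in part (a) of each theorem, and part (b), hold by these definitions. It remains to prove the lower bounds, the convergence of the thresholds, and part (c).

**Regular levels.** Any function $F:(0,\bar\rho)\to[0,\infty]$ satisfies

$$F(\rho)\le\limsup_{\rho'\uparrow\rho}F(\rho')\tag{2}$$

outside a countable set. To see this classical fact, suppose that (2) fails. Choose rationals $x<\rho$ and $y$ with $F<y$ on $(x,\rho)$ and $F(\rho)>y$. Then $\rho$ is the least point above $x$ where $F>y$, so $(x,y)$ determines $\rho$.

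Fix a level $\rho$ at which (2) holds for all the functions $b_k$ and $\hat b_k$ with $k\le\infty$, and for $J^*$ and $J^{\rm sh}$. This excludes countably many levels.

Assumption 3 and a coupling give $\sup_\pi|J_{\rho'}(\pi)-J_\rho(\pi)|\to0$ as $\rho'\to\rho$. Combining this with (2) yields the following for each of these functions $F$.

**(R)** If $b<F(\rho)$, there are $\epsilon>0$ and $\rho'<\rho$ such that $b+3\epsilon<F(\rho')$, and every policy with $J_\rho\le b+2\epsilon$ has $J_{\rho'}\le b+3\epsilon$.

**Lower bounds.** Let $b<b_{k+1}(\rho)$. Apply (R) to $F=b_{k+1}$, and take $\mu$ from Lemma 4. Suppose that some $L$-Lipschitz policy, with $L\ge1$, has $J_\rho\le b$ and $V_\rho<\mu L^{-k}$. Lemma 4(b) then gives $b_{k+1}(\rho')\le b+3\epsilon$, contradicting (R). Hence $V^{\rm dep}_\rho(L,b)\ge\mu L^{-k}$.

If $b<\hat b_{k+1}(\rho)$, argue in the same way with Lemma 4(c). Every sequence of $L$-Lipschitz policies from $f_0$ to cost at most $b$, with steps at most $\delta$, contains a policy with $V_\rho\ge\mu L^{-k}$. Every $L$-Lipschitz learning process contains such a sequence. Since $Z_\rho\ge V_\rho$, both lower bounds also hold for $Z_\rho$.

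**Convergence of the thresholds.** Suppose that $\lim_kb_k(\rho)<b<b_\infty(\rho)$. Apply (R) to $F=b_\infty$, and take $\mu$ and $k_0$ from Lemma 4. Since $b>b_{k_0+1}(\rho)$, for large $L$ some $L$-Lipschitz network has cost at most $b$ and

$$V_\rho\le CL^{-k_0-1}<\mu L^{-k_0}.$$

Lemma 4 gives a network that is safe at level $\rho'$ with $J_{\rho'}\le b+3\epsilon$. This contradicts (R). The proof for $\hat b_\infty$ is the same, using Lemma 4(c).

**The threshold $k=0$.** Call a policy a *table* if it is constant on cells. Given a table $g$ and a marking, choose a network $\psi$ with $\psi\circ q_\Theta=g$, and call $\psi\circ\sigma_\Theta$ a *smoothing* of $g$. It is $O(1/\eta)$-Lipschitz and differs from $g$ on volume $O(\eta)$.

By Lemma 3 and (F), networks therefore approach the infimal cost of all policies. Any network is joined to $f_0$ by a straight line. This identifies $b_0$ and $\hat b_0$.

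**The threshold $k=1$.** Suppose that $b_1(\rho)<b<J^*(\rho)$, and apply (R) to $F=J^*$. There are networks of cost at most $b$ with $V_\rho$ arbitrarily small. Lemma 4(a) with $k=0$ contradicts (R). Hence $J^*\le b_1\le\hat b_1$ at $\rho$.

Conversely, let $F$ be $b_1$, $\hat b_1$ or $J^{\rm sh}$, and suppose that $J^*(\rho)<b<F(\rho)$. Take $\epsilon$ and $\rho'$ from (R), and a policy $\pi$ that is safe at level $\rho$ with cost at most $b$.

Lemmas 2 and 3, with $\beta<p$, give a marking with $\mathrm{ind}(\pi,\Theta)\ge1$ whose table $g^1=\pi\circ q_\Theta$ has $J_\rho(g^1)\le b+\epsilon$. By Lemma 1(b), some union of cells $\phi^1$ is an invariant for $g^1$ at level $\rho'$. By (F), the smoothings of $g^1$ have $Z_{\rho'}=O(\eta)$, and have $J_\rho\le b+2\epsilon$ for small $\eta$. This contradicts (R) when $F=b_1$.

For the other two cases we construct a path. Recall that $f_0$ has infinite index. By Lemma 1(b), the policies

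$$f_0\circ\big((1-\tau)\,\mathrm{id}+\tau q_\Theta\big),\qquad0\le\tau\le1,$$

are shields at level $\rho'$. They end at the table $g^0=f_0\circ q_\Theta$, which has a union of cells $\phi^0$ as an invariant. Now replace $g^0$ by $g^1$ in three stages, each carried out behind a hyperplane moving across $\mathcal S$ along the first axis.

1. Replace it outside $\phi^0$. The set $\phi^0$ remains invariant.
2. Replace it on $\phi^0\cap\phi^1$. The set $\phi^0\cup\phi^1$ is invariant, because each of its states uses some $g^i$ for which it belongs to $\phi^i$.
3. Replace it on $\phi^0\setminus\phi^1$. The set $\phi^1$ is invariant.

This is a learning process of shields ending at $g^1$. It contradicts (R) when $F=J^{\rm sh}$.

Finally, perform Snap to reach $f_0\circ\sigma_\Theta$, which is a smoothing of $g^0$. Then sweep along the first axis through smoothings of the tables that end the three stages. Each network in these sweeps is $O(1/\eta)$-Lipschitz and differs from one of the shields above on volume $O(\eta)$. By (F) it has $Z_{\rho'}=O(\eta)$. This contradicts (R) when $F=\hat b_1$.

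Thus $b_1=\hat b_1=J^*$ and $J^{\rm sh}\le J^*$ at $\rho$, which completes both proofs. ∎

## C Proof of Theorem 3

Write $N_r(\cdot)$ for the closed $r$-neighborhood.

**Construction.** By the Novikov–Boone theorem [18], some finitely presented group has an undecidable word problem. Triangulate its presentation complex and embed it linearly in $\mathbb R^5$, with rational vertices and base point $0$. Call the image $Y$. A compact polyhedron is a neighborhood retract, so after scaling we may assume that $N_{20}(Y)$ retracts onto $Y$. Fix an integer $R$ with $Y\subset[-R,R]^5$.

From a word $v$, compute an integer $n=O(|v|)$ with $n\ge30$, and a rational, 1-Lipschitz, piecewise linear map $\ell:\mathbb R\to Y$. Choose it to have $O(|v|)$ pieces, to vanish outside $[10,n-10]$, and to trace the loop $v$. Put

$$D=[0,n]\times[0,240],\qquad D'=[10,n-10]\times[10,20],$$

$$g(x)=\begin{cases}\ell(x_1)&x_2\le15,\\0&x_2>15,\end{cases}\qquad X=\{(x,g(x)):x\in D\}\cup(D'\times Y).$$

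Let $\Sigma$ be the union of the closed unit lattice cubes that meet $N_1(X)$. There are $O(|v|)$ of them, and $N_1(X)\subset\Sigma\subset N_2(X)$.

The map $g$ is locally 1-Lipschitz outside $D'$. Comparing a point $(x,u)\in\Sigma$ with a point of $X$ within distance $2$ therefore gives

$$u\in N_2(Y),\qquad\text{and}\qquad\|u-g(x)\|\le4\ \text{ if }\ \mathrm{dist}(x,D')>2.\tag{3}$$

A state is $(x,z)\in\mathbb R^2\times\mathbb R^7$, and it is safe when $z\in\Sigma$. An action is $(a,u)\in[0,240]\times[-R,R]^5$ and costs $240-a$. The dynamics are

$$G\big((x,z),(a,u)\big)=[0,n]\times\{a\}\times\{(x,u)\},\qquad G_0=[0,n]\times\{0\}^8 .$$

Take $\bar\rho=\frac14$, $\gamma=\frac12$ and $\mathcal S=N_1(D)\times N_2(D)\times[-R-1,R+1]^5$. A policy is safe provided that $(x,u)\in N_{1/2}(X)$ at every state it reaches.

**Parts (a) and (b).** Let $f_0$ have $a\equiv0$ and $u=\ell(\min\{x_1,n(2-x_2)\})$. This $u$ equals $g(x)$ whenever $x_2$ is within $\frac14$ of $0$ or $240$. So $f_0$ is safe. The policy obtained by changing $a$ to $240$ is also safe, and has zero cost.

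The policies $(\tau,g(x))$ for $0\le\tau\le240$ share the invariant $N_\rho(D)\times\Sigma$. This proves (b).

**Trivial words give improving paths.** If $v$ is trivial, there is a continuous map $D\to Y$ that equals $g$ outside the interior of $D'$. Its graph lies in $X$. Approximate it within $\frac14$ by a network, extended by clamping. With $a\equiv0$, interpolate $u$ linearly to this network, and then raise $a$ to $240$. Every policy on this path is safe, and the final cost is zero.

**Improving paths contract the loop.** Sample an improving path as $f_0,\dots,f_r$, with steps at most $\rho$. The discounted average of $a$ under $f_r$ exceeds $24$. So at some time $t\ge1$, the policy $f_r$ can reach a state with $x_2>24$.

Let $\mathcal R_i$ be the set of states that $f_i$ can reach at exactly this time. These sets have three properties.

- Each is path-connected, being a continuous image of a product of boxes of initial states and disturbances.
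- Each is closed under replacing $x_1$ by any $\xi\in[0,n]$.
- Consecutive sets intersect. Indeed, $G(s,f_i(s))\subset P^\#_\rho(s,f_{i+1}(s))$, so the two policies share a trajectory.

For $(x,z)\in\mathcal R_i$, define the *slice* $\lambda(\xi)$, for $\xi\in[0,n]$, to be the $u$-component of $f_i(\xi,x_2,z)$. Safety and (3) show that each slice lies in $N_2(Y)$ and has endpoints in $4B$. The slices of $f_0$ equal $\ell$. A slice with $x_2>24$ lies entirely in $4B$.

Move along paths in the sets $\mathcal R_i$, change policy at common states, and sample finely. After appending the zero path, this gives a finite chain of paths from $\ell$ to $0$. All lie in $N_2(Y)$ with endpoints in $4B$, and consecutive ones are within uniform distance $4$. They are piecewise linear, so some integer $M\ge n$ bounds their lengths.

**A finite search.** A *code* is a sequence of at most $M+2$ lattice points in $N_3(Y)$, with consecutive entries within $2$ and both ends in $5B$. Two codes are *adjacent* if, after repeating entries, they have equal length and are entrywise within $7$. This defines a finite graph, computable from $M$.

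Join the entries of a code by segments and close the polygon through $0$. The resulting loop lies in $N_5(Y)$. Adjacent codes give loops that are homotopic in $N_{12}(Y)$, by a straight-line homotopy.

Cut each path of the chain into at most $M+1$ arcs of length at most $1$, and round the cut points to the lattice. For $\ell$, cut at the integers. For the zero path, use the code $(0)$. Each code, viewed as a step function of $\xi$, is within $\frac32$ of its path. Consecutive codes are therefore adjacent.

So an improving path connects the code of $\ell$ to $(0)$ in this graph. Conversely, any such connection contracts $\ell$ in $N_{20}(Y)$, hence in $Y$, and shows that $v$ is trivial. An improving path thus exists exactly when $v$ is trivial, which is undecidable.

Finally, the slices of an $L$-Lipschitz policy have length at most $nL$. A ReLU network with $m$ neurons has at most $2^m$ affine pieces along a segment, so its slices have length at most $2^{m+1}R$. A computable bound on either $L$ or $m$ would give a computable choice of $M$. Searching the finite graph would then decide the word problem, a contradiction. ∎
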